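# Broken Symmetry Preserves Means and Inflates Variances in Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry guarantees for variational inference (VI) rely on the minimiser sharing the symmetries of the target. In factor models, low-rank factorisations and other models whose likelihood has a continuous symmetry, this fails in large samples: the posterior spreads along an orbit, while the approximation settles near one point of it. We determine what VI recovers in this regime. First, we prove a law shared by the Gaussian family, the family of all log-concave distributions, and many other affinely invariant families. Posterior means of identifiable quantities are recovered, while their total standardised variance is overestimated by exactly $k/2$ in the limit, where $k$ is the dimension of the orbit. Second, for Gaussian VI we identify the non-Gaussian limit that replaces the Bernstein–von Mises theorem, characterise the variances that are recovered, and give a correction for the others. Third, we show that the same inflation persists for mixtures of $o(n^{k/4})$ components, where $n$ is the sample size, and that this order is sharp.

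## 1 Introduction

Variational inference replaces a posterior by its closest approximation in a tractable family, usually in reverse Kullback–Leibler (KL) divergence (Blei et al., 2017). Symmetry can make parts of this approximation exact. Marks et al. (2026) proved a general result of this kind: if the target is invariant under a group that preserves the family, and the minimiser is unique, then the minimiser is invariant and recovers every statistic that the symmetry determines. They also gave an example on the sphere in which the minimisers form a whole orbit and recovery fails.

Such symmetry breaking is typical when the symmetry comes from the parameterisation of a model. Factor loadings can be rotated, and the factors of a low-rank matrix can undergo a change of basis, without altering the likelihood. As data accumulate, the posterior concentrates near a curved orbit. No Gaussian can follow that orbit, so VI selects a small piece of it. One might expect this choice to be harmless, because the quantities of interest are constant along orbits. This leads to our question:

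> *When variational inference breaks a continuous symmetry, which statistics of the identifiable quantities does it still recover?*

**Main contributions**

1. We prove that, for a large class of affinely invariant families, VI recovers posterior means to $o(n^{-1/2})$ and overestimates the total standardised variance by $1/2$ per dimension of the orbit. This constant does not depend on the likelihood, the prior or the family (Theorem 3.2).

2. For Gaussian VI, we obtain the limit law of every smooth identifiable quantity. It gives a necessary and sufficient condition for variance recovery, and a way to compute asymptotically exact credible intervals from the variational solution (Theorem 4.1).

3. We show that $n^{k/4}$ is the critical number of mixture components. Well below it the inflation is unchanged. Well above it, for invariant posteriors, the inflation disappears (Theorem 5.1).

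None of these results assumes a unique minimiser or a log-concave target.

## 2 Related work

Wang and Blei (2019) proved a variational Bernstein–von Mises theorem for regular identifiable models, where full-covariance Gaussian VI is asymptotically exact. Katsevich and Rigollet (2024) bounded its mean and covariance errors. Both works require a nondegenerate Hessian. For singular models, Watanabe (2009) developed the asymptotics of the evidence, and Bhattacharya et al. (2020) studied its mean-field lower bound.

The harm that symmetries can do to VI has mostly been studied for factorised families. Nakajima and Sugiyama (2011) analysed matrix factorisation, Kurle et al. (2022) identified an invariance gap in the variational objective, and Gelberg et al. (2024) examined permutation symmetries. Odgers et al. (2026) showed that mean-field VI can overestimate predictive variance in linear regression. There, a full covariance matrix removes the error. The effect we study comes from curvature and survives in much richer families. Related underfitting of Laplace approximations, and its repair by linearisation, was discussed by Immer et al. (2021) and Roy et al. (2024).

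Closest in aim are the recovery guarantees of Margossian and Saul (2025), Margossian et al. (2025), Marks et al. (2026) and Berthet et al. (2026). These concern minimisers or stationary points that retain the symmetry, whereas we treat minimisers that lose it. Like Berthet et al., we obtain moment identities by varying the approximation along a transformation group.

## 3 A framework for statistic recovery under broken symmetry

Consider posteriors on $\mathbb R^d$ of the form
$$p_n(\theta)=\mathcal Z_n^{-1}\,\pi(\theta)\,e^{-nL_n(\theta)},$$
where $\pi$ is a prior density and $L_n$ is the average negative log-likelihood, shifted to have minimum zero. We treat $(L_n)$ as a deterministic sequence of measurable functions. For random data, our results hold on every sample path that satisfies the conditions below. The letters $c,C$ denote positive constants independent of $n$.

Let $\mathcal G$ be a closed subgroup of $\mathrm{GL}(d,\mathbb R)$ with Lie algebra $\mathfrak g$, and fix $\theta_0\in\mathbb R^d$. The tangent and normal spaces of its orbit are
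$$T=\mathfrak g\theta_0,\qquad N=T^\perp,\qquad k=\dim T\ge1,\qquad m=d-k.$$
Choose a linear map $z\mapsto\xi_z$ from $T$ to $\mathfrak g$ with $\xi_z\theta_0=z$. The second fundamental form of the orbit is
$$B:T\times T\to N,\qquad B(z,z')=\operatorname{proj}_N(\xi_z\xi_{z'}\theta_0).$$
It is symmetric because $[\xi_z,\xi_{z'}]\theta_0\in T$. We place one condition each on the target, the variational family $\mathcal Q$, and the group.

> **Conditions**
>
> **(1)** Each $L_n\ge0$ is $\mathcal G$-invariant, and $L_n(\theta_n)=0$ for some $\theta_n\to\theta_0$. Moreover:
>
> - (a) The $L_n$ are $C^2$ on a fixed neighbourhood of $\theta_0$. As $n\to\infty$ and $\theta\to\theta_0$, $\nabla^2L_n(\theta)$ converges to a matrix with kernel $T$.
> - (b) For every neighbourhood $\Omega$ of $\theta_0$, $\liminf_n\inf_{\theta\notin\mathcal G\Omega}L_n(\theta)>0$.
> - (c) $\pi$ is continuous. For some $\alpha>0$ and $s\ge4$, both $L_n$ and $-\log\pi$ are at most $C(1+|\theta|)^s$, and $-\log\pi\ge c|\theta|^\alpha-C$.
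>
> **(2)** $\mathcal Q$ consists of all invertible affine images of a nonempty set $\mathcal Q_0$ of densities with mean $0$ and covariance $I$. These densities are uniformly bounded, and have uniformly bounded moments of some order $\ell>s$.
>
> **(3)** The orbit is regular and curved:
>
> - (a) Some $\mathcal G$-invariant polynomial map $\psi$ has $\ker D\psi(\theta_0)=T$.
> - (b) $\|g\|+\|g^{-1}\|\le C(1+|g\theta|)^C$ for all $g\in\mathcal G$ and all $\theta$ near $\theta_0$.
> - (c) If subspaces $0\ne T_1\subseteq T_2\subseteq T$ satisfy $B(T_1,T_2)=0$, then $\dim T_1+\dim T_2<k$.

Condition (1) says that the model is regular apart from its symmetry. The prior need not be invariant. We write $J$ for the restriction of the limiting Hessian to $N$, which is positive definite, and $|y|_J^2=y^\top Jy$.

Condition (2) covers Gaussians and Student distributions with a fixed number of degrees of freedom exceeding $s$. It also covers the family of *all* log-concave densities, since isotropic log-concave densities in a fixed dimension are uniformly bounded and have uniformly exponential tails (Lovász and Vempala, 2007).

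For compact groups, (3b) and (3c) always hold, and (3a) holds whenever the Fisher information at $\theta_0$ has kernel $T$ (Appendix A.1). Section 4.3 treats a non-compact group.

**Definition 3.1 (Identifiable quantity).** An *identifiable quantity* is a measurable $\mathcal G$-invariant function $\varphi:\mathbb R^d\to\mathbb R$ that is $C^1$ near $\theta_0$ and satisfies $\varphi^2\le C(1+|\theta|)^s$. We set
$$\nu_\varphi=\nabla\varphi(\theta_0)\in N,\qquad \sigma_\varphi^2=\nu_\varphi^\top J^{-1}\nu_\varphi,\qquad z^\top B_\varphi z'=\nu_\varphi^\top B(z,z').$$
We call $\varphi$ *flat* if $B_\varphi=0$. A *standardised system* consists of $m$ identifiable quantities with $\nu_{\varphi_i}^\top J^{-1}\nu_{\varphi_j}=\delta_{ij}$.

If $\varphi$ is $C^2$, differentiating twice along the orbit shows that $B_\varphi$ is the restriction of $-\nabla^2\varphi(\theta_0)$ to $T$. Standardised systems exist by (3a), and can be taken bounded. Under the exact posterior, $\sqrt n(\varphi-\varphi(\theta_n))$ converges to $\mathcal N(0,\sigma_\varphi^2)$, together with its first two moments (Lemma A.3).

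A sequence $q_n\in\mathcal Q$ is *asymptotically optimal* if $\mathrm{KL}(q_n\|p_n)-\inf_{q\in\mathcal Q}\mathrm{KL}(q\|p_n)\to0$. Any sequence of minimisers qualifies.

**Theorem 3.2 (Statistic recovery under broken symmetry).** *Assume Conditions (1)–(3), and let $q_n$ be asymptotically optimal.*

*(i) For every identifiable quantity, $\sqrt n\,(\mathbb E_{q_n}\varphi-\mathbb E_{p_n}\varphi)\to0$.*

*(ii) For every standardised system,*
$$n\sum_{i=1}^m\operatorname{Var}_{p_n}\varphi_i\to m,\qquad\text{whereas}\qquad n\sum_{i=1}^m\operatorname{Var}_{q_n}\varphi_i\to m+\frac k2 .$$

*(iii) For every flat identifiable quantity, $n(\operatorname{Var}_{q_n}\varphi-\operatorname{Var}_{p_n}\varphi)\to0$.*

*(iv) $\mathrm{KL}(q_n\|p_n)-\frac k4\log n$ converges to a finite limit.*

The proof is in Appendix A.2. Its main step shows that $q_n$ has width $n^{-1/4}$ along the orbit and $n^{-1/2}$ across it. In the corresponding rescaled coordinates $(Z,Y)\in T\times N$, the displacement from the orbit and the limiting objective are
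$$R=Y-\tfrac12B(Z,Z),\qquad \Phi(\mu)=\tfrac12\mathbb E_\mu|R|_J^2-H(\mu),\tag{3.1}$$
where $H$ is differential entropy. Optimality under translations of $Y$ forces $\mathbb ER=0$. The dilation $(Z,Y)\mapsto(tZ,t^2Y)$ multiplies $|R|_J^2$ by $t^4$ and adds $(k+2m)\log t$ to the entropy. Optimality under dilations therefore forces $\mathbb E|R|_J^2=m+k/2$, whatever the family.

**Remark 3.3.** Some curvature is necessary. The shears $(\theta^1,\theta^2)\mapsto(\theta^1+t\theta^2,\theta^2)$ satisfy (3a) and (3b) at $\theta_0=(0,1)$, but have $B=0$. A Gaussian likelihood for $\theta^2$ and a Gaussian prior then give a Gaussian posterior, and no inflation occurs.

## 4 Gaussian families: a non-Gaussian Bernstein–von Mises theorem

### 4.1 The limit law

For the Gaussian family, we can say exactly where the excess variance goes. Let $B_1,\dots,B_m$ be the symmetric operators on $T$ that give the coordinates of $J^{1/2}B$ in an orthonormal basis of $N$.

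**Theorem 4.1 (Limit law).** *Assume Conditions (1) and (3). The equation*
$$\sum_{a=1}^mB_aSB_a=S^{-1}\tag{4.1}$$
*has a unique positive-definite solution $S_\star$ on $T$. Let $q_n=\mathcal N(\bar\theta_n,\Sigma_n)$ be asymptotically optimal among all Gaussians, and let $\varphi$ be an identifiable quantity.*

*(i) For independent $\zeta\sim\mathcal N(0,1)$ and $Z\sim\mathcal N(0,S_\star)$, we have under $q_n$*
$$\sqrt n\,(\varphi-\varphi(\theta_n))\ \Rightarrow\ \sigma_\varphi\zeta-\tfrac12\big(Z^\top B_\varphi Z-\operatorname{tr}(B_\varphi S_\star)\big),$$
$$n\operatorname{Var}_{q_n}\varphi\to\sigma_\varphi^2+\tfrac12\operatorname{tr}(B_\varphi S_\star B_\varphi S_\star).$$
*Thus the limiting variance is recovered if and only if $\varphi$ is flat, and is otherwise too large.*

*(ii) Evaluating $\varphi$ at the variational mean gives*
$$\sqrt n\,(\varphi(\bar\theta_n)-\mathbb E_{p_n}\varphi)\to\tfrac12\operatorname{tr}(B_\varphi S_\star).$$

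*(iii) The linearised variance $v_n=\nabla\varphi(\bar\theta_n)^\top\Sigma_n\nabla\varphi(\bar\theta_n)$ satisfies $nv_n\to\sigma_\varphi^2$.*

The proof is in Appendix B.1. Equation (4.1) is a symmetric operator scaling equation, and (3c) is a version of the indecomposability condition from that theory (Gurvits, 2004).

Each of the two usual ways of summarising $q_n$ thus makes one error. Sampling gives the correct mean and an inflated variance. Linearising gives the correct variance and a biased mean. Combining them removes both errors: if $\sigma_\varphi>0$, the quantiles of $\mathcal N(\mathbb E_{q_n}\varphi,v_n)$ match the exact posterior quantiles of $\varphi$ to $o(n^{-1/2})$. This correction requires no knowledge of $\mathcal G$.

### 4.2 Variance inflation under rotational symmetry

Take $\mathcal G=\mathrm O(d)$ with $d\ge2$, $\theta_0\ne0$ and $\varphi=|\theta|$. Here $m=1$, $k=d-1$, and (3a) holds with $\psi=|\theta|^2$. We have $B_\varphi=-I/|\theta_0|$, so $S_\star=\sigma_\varphi|\theta_0|I$. Substituting into the two theorems gives the following.

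**Corollary 4.2.** *Under Conditions (1) and (2), $\operatorname{Var}_{q_n}|\theta|/\operatorname{Var}_{p_n}|\theta|\to(d+1)/2$. For the Gaussian family,*
$$\frac{\sqrt n\,(|\theta|-|\theta_n|)}{\sigma_\varphi}\ \Rightarrow\ \zeta+\frac{\chi^2_{d-1}-(d-1)}2,$$
*with independent summands, and $|\bar\theta_n|$ lies asymptotically $(d-1)/2$ posterior standard deviations below $\mathbb E_{p_n}|\theta|$.*

### 4.3 Variance inflation under change-of-basis symmetry

Suppose we observe $n$ independent copies of a rank-$r$ matrix $U_0V_0^\top$, each with standard Gaussian noise in every entry. We fit $UV^\top$, where $U$ and $V$ have $r$ columns and a nondegenerate Gaussian prior. The likelihood is invariant under $(U,V)\mapsto(Uh,Vh^{-\top})$ for $h\in\mathrm{GL}(r,\mathbb R)$, so $k=r^2$. Let $P$ and $P'$ be the orthogonal projections onto the column spaces of $U_0$ and $V_0$.

**Corollary 4.3.** *Let $\mathcal Q$ satisfy Condition (2) with $s=4$. Almost surely, every asymptotically optimal sequence recovers the posterior mean of $UV^\top$ to $o(n^{-1/2})$, and*
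$$\frac{\sum_{i,j}\operatorname{Var}_{q_n}(PUV^\top P')_{ij}}{\sum_{i,j}\operatorname{Var}_{p_n}(PUV^\top P')_{ij}}\to\frac32 .$$

The factor does not depend on the rank, the matrix size or the singular values. Appendix B.2 gives the proof.

## 5 Mixture families: a sharp threshold for variance recovery

A mixture can follow a curved orbit, so it is natural to ask how many components are needed to remove the inflation. Let $\mathcal Q^{(K)}$ denote the mixtures of at most $K$ members of $\mathcal Q$, with arbitrary weights.

**Theorem 5.1 (Critical number of components).** *Assume Conditions (1)–(3), and let $q_n$ be asymptotically optimal in $\mathcal Q^{(K_n)}$.*

*(i) If $K_n/n^{k/4}\to0$, then parts (i)–(iii) of Theorem 3.2 hold for all bounded identifiable quantities. In particular, the excess variance is still $k/2$.*

*(ii) Suppose $\mathcal G$ is compact, $\pi$ is $\mathcal G$-invariant and $\mathcal Q$ contains the Gaussians. If $K_n/n^{k/4}\to\infty$, then $\mathrm{KL}(q_n\|p_n)\to0$, and every bounded identifiable quantity satisfies*
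$$\sqrt n\,(\mathbb E_{q_n}\varphi-\mathbb E_{p_n}\varphi)\to0,\qquad n(\operatorname{Var}_{q_n}\varphi-\operatorname{Var}_{p_n}\varphi)\to0.$$

The proof is in Appendix C. Below the threshold, the orbit has room for $K_n$ nearly disjoint copies of the best single component. The optimal mixture lowers the KL divergence by $\log K_n+o(1)$, but this gain does nothing to reduce the excess variance.

## 6 Discussion

Breaking a continuous symmetry leaves posterior means intact at the statistical scale, and adds a fixed amount of variance for each broken direction. Moving from Gaussians to all log-concave distributions, or to subcritical mixtures of them, does not change that amount. For Gaussian VI, sampled means and linearised variances together give correct intervals.

Our results concern the reverse KL divergence, fixed dimension and near-global optima. They do not cover diagonal families, or models with degeneracy beyond the orbit, such as factorisations of overspecified rank. The behaviour of mixtures with $K_n\asymp n^{k/4}$ also remains open.

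## A Additional material for Section 3

### A.1 Condition (3) for compact groups

For compact $\mathcal G$, (3b) is immediate. Choose a $\mathcal G$-invariant inner product. Every $\xi\in\mathfrak g$ is skew-symmetric for it, so $\theta_0$ is orthogonal to $T$ and
$$\langle\theta_0,B(z,z)\rangle=\langle\theta_0,\xi_z^2\theta_0\rangle=-\langle z,z\rangle.$$
Thus $B(z,z)\ne0$ for $z\ne0$, which gives (3c).

If the Fisher information has kernel $T$, then the scores at $\theta_0$ span $N$. They are gradients of invariant functions that are $C^1$ near the orbit. Choose $m$ such functions with independent gradients, approximate them in $C^1$ near the orbit by polynomials, and average these polynomials over $\mathcal G$. This gives (3a).

### A.2 Proof of Theorem 3.2

We first compute the objective at the scales $n^{-1/4}$ and $n^{-1/2}$. We then show that every competitive approximation lives at these scales. After analysing the exact posterior, we derive the moment identities.

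**Setup.** Throughout, $n$ is large. For $(z,\eta)\in T\times N$, define
$$\Theta_n(z,\eta)=e^{\xi_z}(\theta_n+\eta).$$
These maps converge locally uniformly, with all derivatives, to a map whose derivative at the origin is $(z,\eta)\mapsto z+\eta$. Hence there are $r_0>0$ and an open ball $\Omega$ centred at $\theta_0$ such that $\Theta_n$ maps $\{|z|,|\eta|<r_0\}$ diffeomorphically onto a set containing the doubled ball $2\Omega$, with uniform $C^2$ bounds on $\Theta_n$ and its inverse. We take $r_0$ and $\Omega$ small, so that (3b) holds on $2\Omega$.

By invariance, $L_n(\Theta_n(z,\eta))=L_n(\theta_n+\eta)$. Condition (1a) gives
$$c|\eta|^2\le L_n(\theta_n+\eta)\le C|\eta|^2,\qquad L_n(\theta_n+\eta)=(\tfrac12+o(1))|\eta|_J^2,\tag{A.1}$$
the first for $|\eta|<r_0$ and the second as $n\to\infty$, $\eta\to0$. With (1b), it follows that every invariant, locally bounded $f$ that is $C^1$ near $\theta_0$ satisfies
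$$\min\{|f-f(\theta_n)|^2,1\}\le CL_n\quad\text{on }\mathbb R^d.\tag{A.2}$$

Put $\lambda=m/2+k/4$ and $\hat\varphi_n=\sqrt n(\varphi-\varphi(\theta_n))$. Define
$$F_n(q)=\mathbb E_q[nL_n-\log\pi]-H(q)=\mathrm{KL}(q\|p_n)-\log\mathcal Z_n,$$
$$\Lambda_n(Z,Y)=\theta_n+n^{-1/4}\xi_Z\theta_n+n^{-1/2}Y,\qquad \kappa(g)=-\log\big(\pi(g\theta_0)|\det g|\big).$$
The affine map $\Lambda_n$ has Jacobian $n^{-\lambda}(1+o(1))$. By (1c) and (3b), $\kappa$ has compact sublevel sets, so it attains its minimum at some $g_\star\in\mathcal G$.

We identify $T\times N$ with $\mathbb R^d$. A sequence $\mu_n\in\mathcal Q$ is *bounded* if its means, covariances and inverse covariances are bounded. By Condition (2), its $\ell$-th moments and entropies are then bounded too.

**Lemma A.1 (Rescaled objective).** *Let $\mu_n$ be bounded, and let $g_n$ lie in a compact subset of $\mathcal G$. Then*
$$F_n\big((g_n\Lambda_n)_\#\mu_n\big)=\lambda\log n+\Phi(\mu_n)+\kappa(g_n)+o(1),$$
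*and $\mathbb E_{\mu_n}(\hat\varphi_n\circ\Lambda_n-\nu_\varphi^\top R)^2\to0$ for every identifiable quantity $\varphi$.*

**Proof.** Write $x=(Z,Y)$. When $\Lambda_nx\in\Omega$, set $(z_n,\eta_n)=\Theta_n^{-1}(\Lambda_nx)$. Expanding the exponential gives, locally uniformly in $x$,
$$\Theta_n(n^{-1/4}Z,n^{-1/2}R)=\Lambda_nx+\tfrac12n^{-1/2}\big(\xi_Z^2\theta_0-B(Z,Z)\big)+o(n^{-1/2}).$$
The bracket lies in $T$, and $D\Theta_n^{-1}$ tends to the identity along points tending to $\theta_0$. Therefore
$$(n^{1/4}z_n,\sqrt n\,\eta_n)\to(Z,R)\quad\text{locally uniformly}.\tag{A.3}$$
The $\eta$-component of $\Theta_n^{-1}$ vanishes at $\theta_n$, and its derivative there annihilates every $\xi_z\theta_n$. Taylor's theorem thus gives, whenever $\Lambda_nx\in\Omega$,
$$n^{1/4}|z_n|\le C|x|,\qquad\sqrt n\,|\eta_n|\le C(1+|x|)^2.\tag{A.4}$$

By (A.1) and (A.3), $nL_n\circ\Lambda_n\to\frac12|R|_J^2$ and $\hat\varphi_n\circ\Lambda_n\to\nu_\varphi^\top R$ locally uniformly. We also have, for all $x$,
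$$nL_n(\Lambda_nx)+\hat\varphi_n(\Lambda_nx)^2\le C(1+|x|)^s.\tag{A.5}$$
If $\Lambda_nx\in\Omega$, this follows from (A.4). Otherwise $n^{-1/4}|x|\ge c$, and the left side is at most $Cn(n^{-1/4}|x|)^s\le C|x|^s$.

Similarly, $\log\pi(g_n\Lambda_nx)-\log\pi(g_n\theta_0)$ tends to zero locally uniformly, and its absolute value is at most $C(1+|x|)^s$. Since $\ell>s$, uniform integrability lets us take expectations in all three limits. Finally, the pushforward has entropy $H(\mu_n)-\lambda\log n+\log|\det g_n|+o(1)$. $\square$

**Lemma A.2 (Localisation).** *If $q_n\in\mathcal Q$ and $F_n(q_n)\le\lambda\log n+C$, then $q_n=(g_n\Lambda_n)_\#\mu_n$ with $\mu_n$ bounded and $g_n$ in a compact subset of $\mathcal G$.*

**Proof.** We use an elementary anti-concentration bound. If $X$ has a density in $\mathcal Q_0$, and $f$ is a polynomial map of bounded degree with coefficient norm $\|f\|$, then
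$$\Pr\big(|f(X)|\ge c\|f\|\big)\ge\tfrac12.\tag{A.6}$$
Indeed, $\Pr(|X|>2\sqrt d)\le1/4$. By compactness of $\{\|f\|=1\}$, the volume of $\{|x|\le2\sqrt d:|f(x)|\le c\}$ tends to zero with $c$, uniformly over such $f$. The uniform density bound then gives (A.6).

*Step 1: crude bounds.* Write $q_n$ as the law of $b_n+A_nX$, where the density of $X$ lies in $\mathcal Q_0$ and may depend on $n$. Set
$$\mathcal E_n=1+\mathbb E_{q_n}[nL_n],\qquad\Pi_n=\mathbb E_{q_n}[-\log\pi],\qquad M_n=1+|b_n|+\|A_n\|.$$
Gibbs' inequality against the normalisation of $\sqrt\pi$ gives $H(q_n)\le\frac12\Pi_n+C$. Since $\Pi_n\ge-C$, both $\mathcal E_n$ and $\Pi_n$ are $O(\log n)$. By (A.6) and (1c),
$$\Pi_n\ge cM_n^\alpha-C.\tag{A.7}$$
Thus $M_n$ is at most a power of $\log n$. Put $\delta=(\mathcal E_n/n)^{1/2}$, which tends to zero.

*Step 2: choice of $g_n$.* By Markov's inequality, there is $x_n$ with $|x_n|^2\le3d$ and $L_n(b_n+A_nx_n)\le3\delta^2$. By (1b) and (A.1),
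$$b_n+A_nx_n=g_n\theta_n',\qquad g_n\in\mathcal G,\qquad|\theta_n'-\theta_n|\le C\delta.$$
Condition (3b) gives $\|g_n\|+\|g_n^{-1}\|\le CM_n^C$. The measure $(g_n^{-1})_\#q_n$ is the law of $\theta_n'+\tilde A(X-x_n)$, where $\tilde A=g_n^{-1}A_n$. Decompose
$$\tilde Ax=\xi_{\mathsf Zx}\theta_n'+\mathsf Yx,$$
with linear maps $\mathsf Z:\mathbb R^d\to T$ and $\mathsf Y:\mathbb R^d\to N$. Let $S=\mathsf Z\mathsf Z^\top$ have eigenvalues $\tau_1\ge\dots\ge\tau_k>0$ and orthonormal eigenvectors $u_1,\dots,u_k$. By Step 1, $\tau_1$ is at most a power of $\log n$.

*Step 3: curvature limits the widths.* Apply (A.2) to $\psi$, and (A.6) to the polynomial $x\mapsto\psi(\theta_n'+\tilde A(x-x_n))-\psi(\theta_n)$. This shows that its coefficient norm is at most $C\delta$. Differentiating at $x_n$ gives
$$\|D\psi(\theta_n')\tilde A\|+\|D^2\psi(\theta_n')[\tilde A\,\cdot,\tilde A\,\cdot]\|\le C\delta.\tag{A.8}$$
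Invariance gives $D\psi(\theta)\xi\theta=0$ for all $\theta$ and all $\xi\in\mathfrak g$. By (3a), $D\psi(\theta_n')$ is uniformly injective on $N$. Hence $\|\mathsf Y\|\le C\delta$.

Differentiating the invariance identity once more shows that
$$\beta_n(z,z'):=D^2\psi(\theta_n')[\xi_z\theta_n',\xi_{z'}\theta_n']\to-D\psi(\theta_0)B(z,z').$$
The limit vanishes exactly when $B(z,z')$ does. Each $\sqrt{\tau_a}\,u_a$ is the image of a unit vector under $\mathsf Z$. So (A.8) and the bound on $\mathsf Y$ yield
$$\sqrt{\tau_a\tau_b}\,|\beta_n(u_a,u_b)|\le C\delta(1+\sqrt{\tau_1}).$$
Let $1\le i,j\le k$ with $i+j\ge k$. By (3c) and compactness of the set of orthonormal bases, there are $a\le i$ and $b\le j$ with $|\beta_n(u_a,u_b)|\ge c$. Thus $\tau_i\tau_j\le C\delta^2(1+\tau_1)$. Since $(\tau_1\det S)^2=(\tau_1\tau_k)^2\prod_{i=1}^{k-1}\tau_i\tau_{k-i}$, we obtain
$$\tau_1\det S\le C\delta^{k+1}(1+\tau_1)^{(k+1)/2}.\tag{A.9}$$

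*Step 4: comparison with the entropy.* Hadamard's inequality gives $|\det\tilde A|\le C(\det S)^{1/2}\delta^m$. Also, $\log|\det g_n|\le C+C\log M_n\le\frac12\Pi_n+C$ by (A.7). Therefore
$$F_n(q_n)\ge\mathcal E_n+\tfrac12\Pi_n-\tfrac12\log\det S-m\log\delta-C.\tag{A.10}$$
If $\tau_1>1$, then (A.9), (A.10) and the crude bounds give $F_n(q_n)\ge(\lambda+\frac14)\log n-O(\log\log n)$. This is impossible for large $n$, so $\tau_1\le1$.

Since $\tau_1\ge(\det S)^{1/k}$, (A.9) now gives $\det S\le C\delta^k$, and (A.10) becomes
$$F_n(q_n)-\lambda\log n\ge\mathcal E_n-\lambda\log\mathcal E_n+\tfrac12\Pi_n-C.$$
Hence $\mathcal E_n$, $\Pi_n$ and $M_n$ are bounded, $g_n$ lies in a compact set, and $\delta\asymp n^{-1/2}$. Then (A.10) forces $\det S\ge c\delta^k$, and (A.9) gives $\tau_1\le C\delta$.

We have shown that $\|\mathsf Z\|\le Cn^{-1/4}$ and $\|\mathsf Y\|+|\theta_n'-\theta_n|\le Cn^{-1/2}$. So $\mu_n=((g_n\Lambda_n)^{-1})_\#q_n$ has bounded mean and covariance. The hypothesis also gives $H(q_n)\ge-\lambda\log n-C$, and hence $H(\mu_n)\ge-C$. The determinant of the covariance of $\mu_n$ is therefore bounded below, so the inverse covariance is bounded. $\square$

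The next lemma is Laplace's method along a manifold (compare Hwang, 1980). We include a proof because the orbit may be non-compact.

**Lemma A.3 (Exact posterior).** *There are uniformly bounded functions $w_n\ge0$, with $w_n(\eta)\to w_0>0$ as $n\to\infty$ and $\eta\to0$, such that every invariant $h\ge0$ vanishing outside $\mathcal G\Omega$ satisfies*
$$\int h\pi\,d\theta=\int_{|\eta|<r_0}h(\theta_n+\eta)\,w_n(\eta)\,d\eta.\tag{A.11}$$
*Moreover, $n^{m/2}\mathcal Z_n\to w_0\int_Ne^{-|y|_J^2/2}dy$. Under $p_n$, $\hat\varphi_n$ converges to $\mathcal N(0,\sigma_\varphi^2)$ together with its first two moments.*

**Proof.** Let $\chi\ge0$ be continuous, equal to $1$ on $\Omega$, and compactly supported in $2\Omega$. Using left Haar measure, define
$$\bar\chi(\theta)=\int_{\mathcal G}\chi(g^{-1}\theta)\,dg,\qquad\bar\pi(\theta)=\int_{\mathcal G}\pi(g\theta)|\det g|\,dg.$$
The function $\bar\chi$ is invariant, and is finite and continuous by (3b). It is at least some $c_0>0$ on $\mathcal G\Omega$.

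For $t\ge2$, the set $\{g:\|g\|+\|g^{-1}\|\le t\}$ is covered by $Ct^{2d^2}$ balls of radius $1/(2t)$ centred in it. Within $\mathcal G$, each such ball lies in a left translate of the compact set $\{\|g-I\|\le1/2\}$. The Haar measure of the set therefore grows at most polynomially in $t$. By (1c), (3b) and dominated convergence, $\bar\pi$ is finite and continuous on $2\Omega$.

Insert $\bar\chi/\max(\bar\chi,c_0)$ into $\int h\pi$, exchange the integrals and substitute $\theta\mapsto g\theta$. This gives $\int h\pi=\int hw$, where $w=\chi\bar\pi/\max(\bar\chi,c_0)$. So (A.11) holds with
$$w_n(\eta)=\int_{|z|<r_0}w(\Theta_n(z,\eta))\,|\det D\Theta_n(z,\eta)|\,dz.$$
The remaining claims follow by substituting $\eta=n^{-1/2}y$ and using (A.1) with dominated convergence. The complement of $\mathcal G\Omega$ contributes exponentially little, by (1b) and (1c). $\square$

**Proof of Theorem 3.2.** Let $F_n^\star=\inf_{\mathcal Q}F_n$. For each fixed $\mu\in\mathcal Q$, Lemma A.1 gives
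$$F_n^\star\le\lambda\log n+\Phi(\mu)+\kappa(g_\star)+o(1).$$
So Lemma A.2 applies to $q_n$, and Lemma A.1 gives $F_n(q_n)=\lambda\log n+\Phi(\mu_n)+\kappa(g_n)+o(1)$ with $\Phi(\mu_n)$ bounded. Comparing the two expressions shows that $\Phi^\star=\inf_{\mathcal Q}\Phi$ is finite and that
$$\Phi(\mu_n)\to\Phi^\star,\qquad F_n^\star=\lambda\log n+\Phi^\star+\kappa(g_\star)+o(1).\tag{A.12}$$
Together with Lemma A.3, this proves (iv).

By (A.12), no invertible affine map can lower $\Phi(\mu_n)$ by more than $o(1)$. We apply three such maps.

*Translation.* Replacing $Y$ by $Y-\mathbb E_{\mu_n}R$ lowers $\Phi$ by $\frac12|\mathbb E_{\mu_n}R|_J^2$. Hence $\mathbb E_{\mu_n}R\to0$.

*Dilation.* Replace $(Z,Y)$ by $(tZ,t^2Y)$. Every limit point $u$ of $\frac12\mathbb E_{\mu_n}|R|_J^2$ must satisfy $(t^4-1)u-4\lambda\log t\ge0$ for all $t>0$. Differentiating at $t=1$ gives $u=\lambda$.

*Flat directions.* Let $\varphi$ be flat, and write $\nu=\nu_\varphi$, $\sigma=\sigma_\varphi$. Then $\nu^\top Y=\nu^\top R$. Replace $Y$ by $Y+tJ^{-1}\nu\nu^\top Y$. Every limit point $v$ of $\mathbb E_{\mu_n}(\nu^\top R)^2$ must satisfy $(t+t^2\sigma^2/2)v-\log(1+t\sigma^2)\ge0$ for small $|t|$. Hence $v=\sigma^2$.

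A standardised system satisfies $\sum_i(\nu_{\varphi_i}^\top R)^2=|R|_J^2$. By Lemma A.1 and invariance, we conclude that
$$\mathbb E_{q_n}\hat\varphi_n\to0,\qquad\sum_i\mathbb E_{q_n}\hat\varphi_{i,n}^2\to m+\frac k2,\qquad\mathbb E_{q_n}\hat\varphi_n^2\to\sigma_\varphi^2\ \text{ for flat }\varphi.\tag{A.13}$$
Comparison with Lemma A.3 proves (i)–(iii). $\square$

## B Additional material for Section 4

### B.1 Proof of Theorem 4.1

Write a Gaussian $\mu$ on $T\times N$ as
$$Z=\bar z+Z',\qquad Y=\bar y+B(\bar z,Z')+MZ'+W,$$
where $Z'\sim\mathcal N(0,S)$ and $W\sim\mathcal N(0,\Gamma)$ are independent and $M$ is linear. With $\bar R=\mathbb E_\mu R$,
$$R=\bar R+MZ'+W-\tfrac12\big(B(Z',Z')-\mathbb EB(Z',Z')\big).$$
The four terms are orthogonal in $L^2$. Up to an additive constant,
$$\Phi(\mu)=\tfrac12|\bar R|_J^2+\tfrac12\mathbb E|MZ'|_J^2+\tfrac12\big(\operatorname{tr}(J\Gamma)-\log\det\Gamma\big)+\Psi(S),$$
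$$\Psi(S)=\tfrac14\sum_a\operatorname{tr}(B_aSB_aS)-\tfrac12\log\det S.$$
The parameters $\bar z,\bar R,M,\Gamma,S$ vary independently. Those of $\mu_n$ stay in a compact set, and every limit point minimises $\Phi$ by (A.12). So $\bar R_n\to0$, $M_n\to0$, $\Gamma_n\to J^{-1}$, and every limit point of $S_n$ minimises $\Psi$. The critical point equation of $\Psi$ is (4.1), so a solution exists.

Suppose $S_0\ne S_1$ are two solutions. By simultaneous diagonalisation, they are the endpoints of a path $S_t=\sum_ie^{t\gamma_i}u_iu_i^\top$, where $(u_i)$ is a basis of $T$ and $\gamma\ne0$. Along this path,
$$\Psi(S_t)=\tfrac14\sum_{i,j}e^{t(\gamma_i+\gamma_j)}|B(u_i,u_j)|_J^2-\tfrac t2\sum_i\gamma_i+\text{const}.$$
This function is convex and has zero derivative at $0$ and $1$, so it is constant on $[0,1]$. Hence $B(u_i,u_j)=0$ whenever $\gamma_i+\gamma_j\ne0$, and $\sum_i\gamma_i=0$. Replacing $\gamma$ by $-\gamma$ if needed, assume it has at least as many positive entries as negative ones. Then $T_1=\operatorname{span}\{u_i:\gamma_i>0\}$ and $T_2=\operatorname{span}\{u_i:\gamma_i\ge0\}$ violate (3c). The solution is therefore unique, and $S_n\to S_\star$. Lemma A.1 now gives (i).

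For (ii), note that $\bar\theta_n=g_n\Lambda_n(\bar z_n,\bar y_n)$ and
$$R(\bar z_n,\bar y_n)=\bar R_n+\tfrac12\mathbb E_{\mu_n}B(Z',Z').$$
The claim follows from the locally uniform convergence $\hat\varphi_n\circ\Lambda_n\to\nu_\varphi^\top R$ and Lemma A.3.

For (iii), invariance shows that $nv_n$ is the variance under $\mu_n$ of the linearisation of $\hat\varphi_n\circ\Lambda_n$ at $(\bar z_n,\bar y_n)$. Put $\theta=\Lambda_n(\bar z_n,\bar y_n)$. The gradient in $Y$ tends to $\nu_\varphi$. Since $\nabla\varphi(\theta)^\top\xi_z\theta=0$, the derivative in the direction $z\in T$ is
$$n^{1/4}\nabla\varphi(\theta)^\top\xi_z(\theta_n-\theta)=-\nu_\varphi^\top B(z,\bar z_n)+o(1).$$
Therefore $nv_n=\operatorname{Var}_{\mu_n}\big(\nu_\varphi^\top(M_nZ'+W)\big)+o(1)\to\sigma_\varphi^2$. $\square$

### B.2 Proof of Corollary 4.3

Let $\psi(U,V)=UV^\top$. Up to a constant, $L_n=\frac12\|\psi-\bar X_n\|_F^2$, where the sample mean $\bar X_n$ tends almost surely to $U_0V_0^\top$.

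If $U_jV_j^\top\to U_0V_0^\top$, put $h_j=V_j^\top V_0(V_0^\top V_0)^{-1}$. Then $U_jh_j\to U_0$, so $h_j$ is eventually invertible and $V_jh_j^{-\top}\to V_0$. This gives (1b) and minimisers $\theta_n\to\theta_0$. The limiting Hessian is $D\psi(\theta_0)^\top D\psi(\theta_0)$, and
$$\ker D\psi(\theta_0)=\{(U_0A,-V_0A^\top):A\in\mathbb R^{r\times r}\}=T.$$
This gives (1a) and (3a). Condition (1c) is clear. Condition (3b) follows from $\|h\|\le C\|Uh\|$ and $\|h^{-1}\|\le C\|Vh^{-\top}\|$, valid for $(U,V)$ near $(U_0,V_0)$.

To check (3c), identify $T$ with $\mathbb R^{r\times r}$. Then
$$D\psi(\theta_0)B(A,A')=U_0(AA'+A'A)V_0^\top,\tag{B.1}$$
so $B(A,A')=0$ exactly when $A$ and $A'$ anticommute. Let $T_1\subseteq T_2$ be as in (3c), and choose $A\in T_1$ of maximal rank $j$. Since $A^2=0$, there is a basis with block sizes $(j,r-2j,j)$ in which the only nonzero block of $A$ is $A_{13}=I$. Anticommuting with $A$ means
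$$A'_{21}=0,\qquad A'_{31}=0,\qquad A'_{32}=0,\qquad A'_{33}=-A'_{11}.$$
Thus $\dim T_2\le r^2-2j(r-j)$.

Every $A'\in T_1$ satisfies these equations. It also maps $\ker A$ into the range of $A$, since otherwise $A+tA'$ would have rank above $j$ for small $t\ne0$ (as in Flanders, 1962). So $A'_{22}=0$. Moreover, $A'^2=0$ forces $\operatorname{tr}A'_{11}=0$. Counting the remaining entries gives $\dim T_1\le2j(r-j)-1$, which proves (3c).

Finally, any orthonormal basis $(C_i)$ of the range of $D\psi(\theta_0)$ gives a standardised system $\varphi_i=\operatorname{tr}(C_i^\top UV^\top)$. Choose $r^2$ basis elements with $PC_iP'=C_i$, and the rest with $PC_iP'=0$. The latter give flat quantities by (B.1). By Theorem 3.2, the whole excess $r^2/2$ falls on the first $r^2$ quantities. $\square$

## C Additional material for Section 5

### C.1 Proof of Theorem 5.1(i)

Let $q=\sum_{i\le K}\omega_iq^i$, and let $\iota$ be the component label of a draw $\theta$ from $q$. With Shannon entropies for the label,
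$$F_n(q)=\sum_i\omega_iF_n(q^i)-H(\iota)+H(\iota\mid\theta)\ \ge\ \sum_i\omega_iF_n(q^i)-\log K.\tag{C.1}$$

We first construct a mixture that attains $F_n^\star-\log K_n+o(1)$. Put $\rho_n=n^{1/4}K_n^{-1/k}$, which tends to infinity. Choose $K_n$ grid points $z_i\in T$ with spacing $\rho_n^{1/2}n^{-1/4}$ and $\max_i|z_i|\le C\rho_n^{-1/2}$. Take a bounded sequence $\mu_n$ with $\Phi(\mu_n)\to\Phi^\star$, as in (A.12), and give equal weights to
$$q^i=(g_\star e^{\xi_{z_i}}\Lambda_n)_\#\mu_n.$$
By Lemma A.1, $\max_iF_n(q^i)\le F_n^\star+o(1)$.

The centres $c_i=g_\star\Theta_n(z_i,0)$ are separated by at least $\Delta_n=c\rho_n^{1/2}n^{-1/4}$, while $\mathbb E|\theta-c_\iota|\le Cn^{-1/4}$. Order the centres by distance from $\theta$, breaking ties by index, and let $\mathsf N$ be the position of $c_\iota$. A volume comparison gives $\mathsf N\le(1+2|\theta-c_\iota|/\Delta_n)^d$, so $\mathbb E\log\mathsf N\to0$. The pair $(\theta,\mathsf N)$ determines $\iota$. Hence, for every $t>1$, Gibbs' inequality gives
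$$H(\iota\mid\theta)\le H(\mathsf N)\le t\,\mathbb E\log\mathsf N+\log\sum_{j\ge1}j^{-t}.$$
Letting $n\to\infty$ and then $t\to\infty$ shows that $H(\iota\mid\theta)\to0$. This completes the construction.

Now consider an asymptotically optimal mixture, and let $e_i=F_n(q^i)-F_n^\star\ge0$ be the excess objective of its $i$-th component. The construction and (C.1) give $\sum_i\omega_ie_i\to0$. Choose $\varepsilon_n\to0$ so that the components with $e_i>\varepsilon_n$ have total weight $o(1)$. The limits (A.13) hold uniformly over the other components, because every selection of one such component for each $n$ is asymptotically optimal in $\mathcal Q$.

To control the exceptional components, apply (A.12) with $L_n/2$ in place of $L_n$. This gives $F_n(q)-\frac12\mathbb E_q[nL_n]\ge\lambda\log n-C$ for all $q\in\mathcal Q$. For bounded $\varphi$, (A.2) then yields
$$\mathbb E_{q^i}\hat\varphi_n^2\le C\,\mathbb E_{q^i}[nL_n]\le C(1+e_i).$$
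So the exceptional components contribute $o(1)$ to the first two moments, and (A.13) holds for the mixture. $\square$

### C.2 Proof of Theorem 5.1(ii)

We place narrow Gaussians at random positions along the orbit, following the soft-covering idea of Wyner (1975). Fix $\varepsilon\in(0,1/2)$, and let $\gamma_n$ be the density of $\mathcal N(0,\varepsilon n^{-1/2}I)$ on $T$. Choose $r_1\in(0,r_0)$ so that $\theta_n+\eta\in\Omega$ and $w_n(\eta)\ge w_0/2$ whenever $|\eta|<r_1$. Let $p_n'$ be the image under $\Theta_n$ of the measure
$$\mathcal Z_n^{-1}\,\gamma_n(z)\,w_n(\eta)\,e^{-nL_n(\theta_n+\eta)}\,dz\,d\eta\quad\text{on }\{|z|,|\eta|<r_1\}.$$
By (A.11), $\int h\,dp_n'\le\int h\,dp_n$ for every invariant $h\ge0$. Since $p_n$ is invariant, the density $f_n=(1-\varepsilon)p_n'+\varepsilon p_n$ satisfies
$$\int_{\mathcal G}g_\#f_n\,dg\le p_n,\qquad f_n\le C_\varepsilon n^{k/4}p_n,\tag{C.2}$$
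where $dg$ is now Haar probability measure. The second bound uses $\gamma_n\le C_\varepsilon n^{k/4}$.

Let $\mu=\mathcal N(0,\varepsilon I)\otimes\mathcal N(0,J^{-1})$ and $q_n^\circ=(\Lambda_n)_\#\mu$. By (A.3) and Lemma A.3, the density of $p_n'$ in the coordinates $x=(Z,Y)$ converges pointwise to $\mathcal N(Z;0,\varepsilon I)\,\mathcal N(R;0,J^{-1})$.

In the same coordinates, the negative log-density of $f_n$ is at most $C_\varepsilon(1+|x|)^s$. When $\Lambda_nx$ lies in a small fixed ball about $\theta_0$, this follows from the term $p_n'$ and (A.4). Otherwise $|x|\ge cn^{1/4}$, and it follows from the term $\varepsilon p_n$, (1c) and (A.5). The reverse Fatou lemma now gives
$$\limsup_n\int q_n^\circ\log\frac{q_n^\circ}{f_n}\le-\log(1-\varepsilon)+\tfrac18\mathbb E_\mu|B(Z,Z)|_J^2\le C\varepsilon,\tag{C.3}$$
with $C$ independent of $\varepsilon$.

Draw $g_1,\dots,g_{K_n}$ independently from Haar measure. Let $\bar q$ and $\bar f$ be the averages of the $(g_i)_\#q_n^\circ$ and the $(g_i)_\#f_n$, respectively. The log-sum inequality gives
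$$\mathrm{KL}(\bar q\|p_n)\le\int q_n^\circ\log\frac{q_n^\circ}{f_n}+\frac1{K_n}\sum_i\int(g_i)_\#q_n^\circ\,\log\frac{\bar f}{p_n}.$$
Conditionally on $g_i$, (C.2) bounds the expectation of $\bar f/p_n$ by $1+C_\varepsilon n^{k/4}/K_n$. By Jensen's inequality, the expectation of the last term is at most $\log(1+C_\varepsilon n^{k/4}/K_n)$, which tends to zero. Since $\varepsilon$ is arbitrary, (C.3) shows that the optimal divergence tends to zero. Hence $\mathrm{KL}(q_n\|p_n)\to0$.

Finally, let $\varphi$ be bounded, so that $\hat\varphi_n^2\le CnL_n$ by (A.2). Applying Lemma A.3 to $L_n$ and to $L_n/2$ shows that $\mathbb E_{p_n}e^{nL_n/2}$ is bounded. For $h\in\{\pm\hat\varphi_n,\pm\hat\varphi_n^2\}$ and small $t>0$, the Donsker–Varadhan inequality therefore gives
$$\mathbb E_{q_n}h\le\frac{\mathrm{KL}(q_n\|p_n)+\log\mathbb E_{p_n}e^{th}}t\le\mathbb E_{p_n}h+\frac{\mathrm{KL}(q_n\|p_n)}t+Ct.$$
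Letting $n\to\infty$ and then $t\to0$ shows that the first two moments of $\hat\varphi_n$ under $q_n$ and $p_n$ have the same limits. $\square$
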